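# Gershgorin Disc Perfect Alignment Without Balance: Exactly ⌈K²/2⌉ Nonzeros in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $M$ be a real symmetric $K\times K$ matrix whose signed graph is connected and balanced. Yang, Cheung and Hu showed that a diagonal $S$ makes the Gershgorin lower bound of $SMS^{-1}$ equal to $\lambda_{\min}(M)$. We determine how many nonzeros a real transform $S$ needs in the worst case once balance is dropped. The answer is exactly $\lceil K^2/2\rceil$ for every $K\ge2$. This many always suffice for an exact bound, and for almost every $M$ they suffice to align all disc left-ends. On a nonempty open set of positive definite matrices, no sparser transform gives even a nonnegative bound. The constant $1/2$ also governs the typical case. For large random matrices with independent uniform entries in $[-1,1]$ and fixed $\delta>0$, with high probability every transform with at most $(1/2-\delta)K^2$ nonzeros gives a bound of order $-K$ or worse, while $\lambda_{\min}$ has order $-\sqrt K$. We deduce a limit on metric learning with Gershgorin constraints, and give lower bounds for nearly balanced and bounded-degree graphs.

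**Index Terms**—Gershgorin circle theorem, signed graphs, similarity transform, sparsity, metric learning.

## 1 Introduction

A Mahalanobis distance on $K$ features is specified by a positive definite (PD) matrix $M$. Learning it means minimizing an objective $Q(M)$ over the PD cone, and enforcing the cone constraint is expensive. A cheaper sufficient condition is to fix an invertible $S$ and require all Gershgorin discs of $SMS^{-1}$ to lie in the right half-plane. This condition is polyhedral in $M$, so it leads to linear programs.

Yang, Cheung and Hu [1] built a metric learning framework on this idea. Their *Gershgorin disc perfect alignment* (GDPA) theorem applies when $M$ is the generalized Laplacian of a connected, balanced signed graph. It supplies a diagonal $S$ that places every disc left-end at $\lambda_{\min}(M)$. They suggest using GDPA for other problems with semidefinite constraints.

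Most symmetric matrices are not balanced, and then a diagonal $S$ is not enough. The full eigenvector matrix always gives an exact bound, but it has $K^2$ entries. One may hope that something in between, such as a block-diagonal or other sparse transform, extends GDPA to all matrices.

In this paper we determine the cost of such an extension. All matrices are real, and $\mathrm{nnz}(\cdot)$ counts nonzero entries. The pattern and values of $S$ may depend on $M$, and $S$ may be arbitrarily ill-conditioned.

1. Every symmetric $M$ has a transform with at most $\lceil K^2/2\rceil$ nonzeros and an exact Gershgorin bound. For almost every $M$, all left-ends can be aligned (Theorem 1).
2. For every $K\ge2$, not one further nonzero can be saved in the worst case, even if the goal is only to certify that a PD matrix is semidefinite (Theorem 2).
3. For large random matrices with independent uniform entries, and fixed $\delta>0$, transforms with $(1/2-\delta)K^2$ nonzeros improve on $S=I$ by at most a constant factor, with high probability (Theorem 3). They also fail to approximate a random well-conditioned metric (Corollary 1).
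4. An exact bound can require $(h+1)(K-h)$ nonzeros for a graph that is balanced after deleting $h$ nodes, and $\Omega(K^2)$ for a graph of degree at most 15 (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 prove the matching upper and lower bounds. Sections 5 and 6 treat random and structured graphs, and Section 7 concludes.

## 2 Related Work

We group earlier work by the transforms it allows, and then credit the tools we use.

### 2.1 Diagonal Transforms

Optimal diagonal scaling of Gershgorin discs goes back to Varga's minimal Gershgorin sets [2]. For a connected graph, a diagonal scaling gives an exact bound only if the graph is balanced. This is the equality case of Wielandt's theorem [3, Ch. 8]. Follow-up work to [1] therefore modifies the graph, by splitting a node [4] or by substituting a balanced graph [5]. We keep the matrix and enlarge the class of transforms.

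### 2.2 General Transforms

Sun, Anderson and Chen [6] characterized the real matrices similar to diagonally dominant ones, without restricting the transform. Ahmadi and Hall [7] used changes of basis by congruence to improve linear programming approximations of semidefinite programs. Frerix and Bruna [8] showed that approximating a generic orthogonal matrix takes $\Omega(K^2/\log K)$ Givens rotations. That result does not apply here, since $S$ need not be close to an eigenvector matrix.

A routine triangularization gives an exact bound with $K(K+1)/2$ nonzeros. We know of no earlier lower bound beyond the $K+1$ implied by Wielandt's theorem. Our results show that the true value is $K(K+1)/2-\lfloor K/2\rfloor$.

### 2.3 Tools Used in the Proofs

The link between diagonal dominance and max-norm contraction is classical in control theory [9]. Lemma 3 iterates the known description of norm-one projections onto hyperplanes [10], and is akin to the structure theory of monotone bases [11]. The passage from nonzero minors to a support inequality is the one used by Tao [12]. Lemma 4 is a form of the Corach–Porta–Recht inequality [13]. Lemma 5 is a Vitushkin-type slicing argument [14], [15]; we prove a version without the logarithmic loss of the general covering bounds.

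## 3 Perfect Alignment for Arbitrary Signed Graphs

We first fix notation, and then construct the transform.

### 3.1 Graphs, Discs and Transforms

Throughout, $K\ge2$. A symmetric $M$ is the generalized Laplacian of a signed graph with self-loops and edge weights $-M_{ij}$. The graph is *balanced* if every cycle has an even number of negative edges. We write $M=V\Lambda V^\top$, with orthonormal eigenvectors $v_1,\dots,v_K$ and eigenvalues $\lambda_1\le\dots\le\lambda_K$.

Disc $i$ of a matrix $B$ has radius $r_i(B)=\sum_{j\ne i}|B_{ij}|$ and left-end $B_{ii}-r_i(B)$. Let $\lambda^-_{\min}(B)$ be the smallest left-end. By Gershgorin's theorem,
$$\lambda^-_{\min}(SMS^{-1})\le\lambda_1 .$$
We call $S$ *exact* for $M$ if equality holds.

Let $\|\cdot\|_\infty$ be the maximum absolute row sum. If $\lambda^-_{\min}(B)\ge0$, then $\|I-\tau B\|_\infty\le1$ for small $\tau>0$. Taking powers gives
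$$\|e^{-tB}\|_\infty\le1\qquad\text{for all }t\ge0.\tag{1}$$

For a vector $x$, put $\hat x=V^\top x$. We will use the following property.

**(G1)** Every square submatrix of $V$ is nonsingular.

Each minor is nonzero at some signed permutation matrix in the connected analytic manifold $SO(K)$. So (G1) holds for almost every $V$. It implies that
$$\text{a nonzero }x\text{ has at most }\mathrm{nnz}(\hat x)-1\text{ zero entries,}\tag{2}$$
since otherwise a square submatrix of $V$ would annihilate the nonzero part of $\hat x$.

### 3.2 GDPA with Half of the Entries

**Theorem 1.** *Every real symmetric $K\times K$ matrix $M$ has an exact $S$ with $\mathrm{nnz}(S)\le\lceil K^2/2\rceil$. If the eigenvalues are simple and (G1) holds, as is true for almost every $M$, then $S$ can also be chosen so that all disc left-ends of $SMS^{-1}$ equal $\lambda_1$.*

As an example, take
$$M=\begin{bmatrix}17&-10&2\\-10&14&-8\\2&-8&8\end{bmatrix},\qquad S=\begin{bmatrix}2&2&0\\-2&0&4\\0&0&3\end{bmatrix},\qquad SMS^{-1}=\begin{bmatrix}4&-3&0\\-6&7&0\\-12&-15&28\end{bmatrix}.$$
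The graph is a triangle with one negative edge, so it is unbalanced. Here $\lambda_1=1$ and $\lambda^-_{\min}(M)=-4$. The five nonzeros of $S$ move all three left-ends to 1.

The construction treats eigenvectors in pairs, using the following lemma.

**Lemma 1.** *For $2\le k\le K$ there are $x,x'\in\mathrm{span}(v_1,\dots,v_k)$, each with at least $k-1$ zero entries, such that*
$$A=\begin{bmatrix}\hat x_{k-1}&\hat x_k\\ \hat x'_{k-1}&\hat x'_k\end{bmatrix}$$
*is invertible and both left-ends of $G=A\,\mathrm{diag}(\lambda_{k-1},\lambda_k)A^{-1}$ are at least $\lambda_{k-1}$. If (G1) holds and $\lambda_{k-1}<\lambda_k$, then both left-ends equal $\lambda_{k-1}$ and $G_{12},G_{21}<0$.*

*Proof.* For each set $Z$ of $k-1$ row indices, define $c_Z\in\mathbb R^k$ by
$$(c_Z)_j=(-1)^j\det V[Z,\{1,\dots,k\}\setminus\{j\}].$$
The vector $\sum_j(c_Z)_jv_j$ vanishes on $Z$. By the Cauchy–Binet formula and orthonormality, $\sum_Zc_Zc_Z^\top=I$. So the last two entries $(\alpha_Z,\beta_Z)$ of $c_Z$ satisfy
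$$\sum_Z\alpha_Z^2=\sum_Z\beta_Z^2=1,\qquad\sum_Z\alpha_Z\beta_Z=0 .$$

If every product $\alpha_Z\beta_Z$ vanishes, choose one $Z$ with $\alpha_Z\neq0$ and one with $\beta_Z\ne0$. Then $A$ and $G$ are diagonal. This case cannot occur under (G1).

Otherwise the products take both signs. After rescaling, we can take the rows of $A$ to be $(1,\beta)$ and $(1,\beta')$ with $\beta>0>\beta'$. Then
$$G=\lambda_{k-1}I+\frac{\lambda_k-\lambda_{k-1}}{\beta-\beta'}\begin{bmatrix}\beta&-\beta\\ \beta'&-\beta'\end{bmatrix},$$
which has the stated properties. ∎

*Proof of Theorem 1.* Let $\mu$ be the multiplicity of $\lambda_1$. Split $1,\dots,K$ into consecutive blocks: one of size $\max(\mu,2)$, then pairs, and possibly a final singleton. Choose the rows of $S$ as follows.

- If $\mu\ge2$, the first block is a reduced echelon basis of $\mathrm{span}(v_1,\dots,v_\mu)$. It has at least $\mu(\mu-1)\ge\mu^2/2$ zeros.
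- Every other block of the form $\{k-1,k\}$ uses Lemma 1. It has at least $2(k-1)=\frac12(k^2-(k-2)^2)$ zeros.
- A final singleton is a coordinate vector not orthogonal to $v_K$. It has $K-1=\frac12(K^2-(K-1)^2-1)$ zeros.

The total is at least $(K^2-1)/2$, so $\mathrm{nnz}(S)\le\lceil K^2/2\rceil$.

The matrix $SV$ is block lower triangular with invertible diagonal blocks. Hence $B=SMS^{-1}=(SV)\Lambda(SV)^{-1}$ is block lower triangular. Its first diagonal block has left-ends at least $\lambda_1$. Each later diagonal block, taken alone, has left-ends strictly above $\lambda_1$. Multiply the rows of $S$ in block $l$ by $\varepsilon^l$. This preserves the diagonal blocks of $B$ and sends the other blocks to zero as $\varepsilon\to0$. So $S$ is exact for small $\varepsilon>0$.

Now assume simple eigenvalues and (G1). The first block is aligned by Lemma 1. We rescale the later blocks in order, which does not affect earlier rows of $B$.

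Consider a pair $\{k-1,k\}$ with $k\ge4$ and diagonal block $G$. Let $b\in\mathbb R^2$ hold the absolute sums of its two rows of $B$ over the earlier columns. If $b=0$, the two rows of $S$ would span an invariant subspace of $M$, namely $\mathrm{span}(v_{k-1},v_k)$. They have at least three zeros each, contradicting (2). So $b\ne0$.

Divide the two rows of $S$ by $u_1,u_2>0$. Both left-ends become $\lambda_1$ exactly when $(G-\lambda_1I)u=b$. The matrix $G-\lambda_1I$ has positive diagonal, negative off-diagonal entries and positive determinant. Its inverse is therefore entrywise positive, and the solution $u$ is positive.

A final singleton is handled in the same way, since by (2) a coordinate vector is not an eigenvector. ∎

## 4 Necessity of Half of the Entries

We now show that Theorem 1 cannot be improved.

**Theorem 2.** *For every $K\ge2$ there is a nonempty open set of PD matrices $M$ such that every real invertible $S$ with $\lambda^-_{\min}(SMS^{-1})\ge0$ has $\mathrm{nnz}(S)\ge\lceil K^2/2\rceil$.*

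The matrices will have generic eigenvectors and widely separated eigenvalues. The separation forces a tree structure on $SV$ in the limit. Genericity then restricts the zeros of $S$. We establish one lemma for each ingredient.

### 4.1 Generic Eigenvectors

Assume (G1). Call $x\neq0$ *extremal* if it has exactly $\mathrm{nnz}(\hat x)-1$ zero entries.

Let $Z,J$ be index sets with $|Z|=|J|-1$. The vectors that vanish on $Z$ and have $\hat x$ supported in $J$ form a line. By Cramer's rule, it is spanned by a vector $x_{Z,J}$ that is polynomial in $V$. By (2), this vector has zero set exactly $Z$, and $\hat x_{Z,J}$ has support exactly $J$. The extremal vectors are the nonzero multiples of these vectors.

**Lemma 2.** *Almost every $V\in SO(K)$ satisfies (G1) and the following property.*

**(G2)** *If $x,x'$ are extremal, $a\ne b$, and $(\hat x_a,\hat x_b)$ and $(\hat x'_a,\hat x'_b)$ are proportional with all four entries nonzero, then $x$ and $x'$ are proportional.*

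*Proof.* Fix $(Z,J)\ne(Z',J')$ and distinct $a,b\in J\cap J'$. Put $x=x_{Z,J}$ and $x'=x_{Z',J'}$. There are finitely many such choices. So it suffices to show that the polynomial $\hat x_a\hat x'_b-\hat x_b\hat x'_a$ does not vanish identically on $SO(K)$.

Suppose it does. Then the functions $\rho=\hat x_a/\hat x_b$ and $\rho'=\hat x'_a/\hat x'_b$ agree near any $V$ satisfying (G1). Fix such a $V$. We compute the derivative of $\rho$ there.

Let $y$ be the extremal vector with zero set $Z^c$ and with $\hat y$ supported on $J^c\cup\{a,b\}$. Normalize so that $\hat x_b=1$ and $\hat y_a=1$. The supports of $x$ and $y$ are complementary, so
$$0=y^\top x=\hat y^\top\hat x=\rho+\hat y_b .$$
Hence $\hat y_a/\hat y_b=-1/\rho$.

For skew-symmetric $\Omega$, move along $V(t)=e^{t\Omega}V$ and write $x(t)=V(t)c(t)$. Here $c(t)$ is supported on $J$, with $c_b(t)=1$ and $c_a(t)=\rho(t)$. Keep $y$ fixed. Since $x(t)$ vanishes on $Z$, we have $y^\top x(t)=0$ for all small $t$. Differentiating at $t=0$ gives
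$$\dot\rho=-y^\top\Omega x .$$

Likewise $\dot\rho'=-y'^\top\Omega x'$ for the corresponding $y'$. Equality for all $\Omega$ gives
$$yx^\top-xy^\top=y'x'^\top-x'y'^\top .$$
Both sides have rank two, so $x'\in\mathrm{span}(x,y)$.

The vector $x'$ has a zero entry, because $|Z'|=|J'|-1\ge1$. Since $x$ and $y$ have complementary supports, $x'$ must be a multiple of one of them. A multiple of $x$ would give $(Z',J')=(Z,J)$. A multiple of $y$ would give $\rho=\rho'=-1/\rho$, which is impossible over the reals. ∎

### 4.2 Nested Contractive Projections

**Lemma 3.** *Let $U$ be invertible, and suppose $\|U\,\mathrm{diag}(I_k,0)\,U^{-1}\|_\infty\le1$ for every $k$. After a permutation of the rows of $U$, the following hold.*

*(a) All diagonal entries are nonzero, and each column has at most one nonzero entry above the diagonal.*

*(b) If column $k$ has such an entry, in row $p(k)<k$, then there is a sign $\sigma$ with $U_{kj}=\sigma U_{p(k)j}$ for all $j<k$ and $U_{kk}\neq\sigma U_{p(k)k}$.*

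*(c) All principal $2\times2$ minors are nonzero.*

*Proof.* We prove (a) and (b) by induction on the size; size one is trivial. Let $u$ be the last column of $U$ and $w^\top$ the last row of $U^{-1}$. The hypothesis for $k=K-1$ reads $\|I-uw^\top\|_\infty\le1$, that is,
$$|1-u_iw_i|+|u_i|\sum_{l\ne i}|w_l|\le1\qquad\text{for all }i.$$
Therefore
$$u_i\ne0\quad\Longrightarrow\quad\sum_{l\ne i}|w_l|\le|w_i|.\tag{3}$$
Since $w\ne0$, the vector $u$ has one or two nonzero entries. Permute the rows so that $u_K\ne0$.

Suppose also that $u_p\ne0$ for some $p<K$. By (3), $w$ is supported on $\{p,K\}$ and $w_p=-\sigma w_K$ for a sign $\sigma$. The vector $w$ is orthogonal to the first $K-1$ columns of $U$ but not to the last. This gives (b) for column $K$.

In either case, (3) shows that every $z\in w^\perp$ satisfies $|z_K|\le\max_{l<K}|z_l|$. So deleting the last coordinate is a max-norm isometry from $w^\perp$ onto $\mathbb R^{K-1}$. The first $K-1$ columns of $U$ span $w^\perp$. Hence the leading $(K-1)\times(K-1)$ submatrix satisfies the hypothesis, and induction applies.

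For (c), let $i<k$. If $U_{ik}=0$, the minor is $U_{ii}U_{kk}$. Otherwise $i=p(k)$ and the minor is $U_{ii}(U_{kk}-\sigma U_{ik})$. Both are nonzero. ∎

### 4.3 Counting the Zeros

*Proof of Theorem 2.* Fix $V$ satisfying (G1) and (G2). Let $\mathcal O_n$ be the set of matrices $V'\mathrm{diag}(\lambda_1,\dots,\lambda_K)V'^\top$ with $V'$ orthogonal and
$$\|V'-V\|_F<1/n,\qquad\lambda_1>0,\qquad\lambda_{k+1}>n\lambda_k\ \ (k<K).$$
Each $\mathcal O_n$ is a nonempty open set of PD matrices. We claim that some $\mathcal O_n$ has the required property.

Otherwise there are $M_n=V_n\Lambda_nV_n^\top\in\mathcal O_n$ and $S_n$ such that $S_n$ has more than $\lfloor K^2/2\rfloor$ zeros and $B_n=S_nM_nS_n^{-1}$ satisfies $\lambda^-_{\min}(B_n)\ge0$. We pass to subsequences freely. In particular, we assume that all $S_n$ have the same zero pattern. We take two limits of $S_nV_n$, one with normalized columns and one with normalized rows.

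**Step 1: normalized columns.** Let $U_n$ be $S_nV_n$ with each column scaled by a positive number to have max-norm one. Then $B_n=\sum_j\lambda_jE_j$, where $E_j=U_ne_je_j^\top U_n^{-1}$. Put $t_k=1/(\sqrt n\,\lambda_k)$. By (1), the matrices
$$F_k=e^{-t_kB_n}=\sum_je^{-t_k\lambda_j}E_j,\qquad k=1,\dots,K,$$
have norm at most one.

The coefficient $e^{-t_k\lambda_j}$ tends to 1 for $j\le k$ and to 0 for $j>k$. The limiting coefficient matrix is invertible, so the $E_j$ stay bounded. Now $\|E_j\|_\infty$ is the $\ell_1$-norm of row $j$ of $U_n^{-1}$. Hence $U_n^{-1}$ is bounded, and we may assume $U_n\to U$ with $U$ invertible.

Then $F_k\to U\,\mathrm{diag}(I_k,0)\,U^{-1}$, so Lemma 3 applies to $U$. Permute the rows of $U$ and of all $S_n$ as in that lemma.

**Step 2: normalized rows.** Let $T_n$ be $S_nV_n$ with each row scaled by a positive number to have Euclidean norm one. We may assume $T_n\to T$. Let $x_i$ be the vector for which $\hat x_i=V^\top x_i$ is row $i$ of $T$.

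Then $x_i$ is the limit of the normalized $i$-th rows of $S_n$. It is nonzero and inherits their zeros. Writing $z_i$ for the number of zeros of $x_i$, we have
$$\sum_iz_i>\lfloor K^2/2\rfloor.\tag{4}$$
Let $o_i$ be the number of nonzero off-diagonal entries in row $i$ of $T$. By (2),
$$z_i\le o_i,\qquad\text{and}\qquad z_i\le o_i-1\ \text{ unless }x_i\text{ is extremal}.\tag{5}$$

**Step 3: comparing the limits.** We have $(T_n)_{ij}=\xi_i\eta_j(U_n)_{ij}$ for positive numbers $\xi_i,\eta_j$ that depend on $n$. Since $U_{ii}\ne0$, the product $\xi_i\eta_i$ has a finite limit $\tau_i$. For $i\ne k$ it follows that
$$T_{ik}T_{ki}=\tau_i\tau_kU_{ik}U_{ki}.\tag{6}$$

Call the pair $\{i,k\}$ *linked* if $T_{ik}T_{ki}\ne0$. If there are $\ell$ linked pairs, then
$$\sum_io_i\le\binom K2+\ell.\tag{7}$$

For a linked pair with $i<k$, equation (6) gives $U_{ik}\ne0$, so $i=p(k)$. Thus each index is linked to at most one smaller index, and the linked pairs form a forest.

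Equation (6) also gives $\tau_i,\tau_k>0$ for a linked pair. Moreover, $\xi_i\eta_k\to T_{ik}/U_{ik}\ne0$. So $\eta_k/\eta_i$ has a finite positive limit.

Let $X$ be a component of the forest with $|X|\ge2$. By connectivity, $\eta_k/\eta_i$ has a finite positive limit for all $i,k\in X$. Together with $\tau_i>0$, this gives
$$T[X,X]=D_1\,U[X,X]\,D_2\tag{8}$$
for invertible diagonal matrices $D_1,D_2$.

**Step 4: at most two extremal vectors per component.** The component $X$ has $|X|-1$ edges, and their larger endpoints are distinct. So every $k\in X$ except the smallest is linked to $p(k)\in X$.

Let $a<b$ be the two smallest elements of $X$. They are linked, so all four entries of $U[\{a,b\},\{a,b\}]$ are nonzero. For $k\in X$ with $k>b$, Lemma 3(b) gives
$$(U_{ka},U_{kb})=\pm(U_{p(k)a},U_{p(k)b}).$$
By induction on $k$ and by (8), each pair $(T_{ka},T_{kb})$ with $k\in X$ has nonzero entries and is proportional to $(T_{aa},T_{ab})$ or to $(T_{ba},T_{bb})$.

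Suppose three of the vectors $x_k$, $k\in X$, were extremal. Two of them would then have proportional pairs, and would be proportional by (G2). But by (8) and Lemma 3(c), no two rows of $T[X,X]$ are proportional. So at least $|X|-2$ of these vectors are not extremal.

**Step 5: the count.** A component with $|X|\ge2$ adds $|X|-1$ to $\ell$ in (7) and loses at least $|X|-2$ in (5). Its net contribution is at most one. There are at most $\lfloor K/2\rfloor$ such components, so
$$\sum_iz_i\le\binom K2+\Big\lfloor\frac K2\Big\rfloor=\Big\lfloor\frac{K^2}2\Big\rfloor .$$
This contradicts (4). ∎

**Remark.** The two bounds match for a structural reason. Step 5 shows that a component saves at most one zero beyond a triangular pattern. The best arrangement therefore uses components of size two, which are the pairs of Lemma 1.

## 5 Approximate Alignment and Metric Learning

The matrices of Theorem 2 are ill-conditioned, and the proof gives no explicit value of $n$. We next show that the constant $1/2$ persists for typical matrices, and even for rough approximations.

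### 5.1 Random Signed Graphs

Let $W$ be symmetric, with independent entries uniform in $[-1,1]$ on and above the diagonal.

**Theorem 3.** *Let $0<\delta<1/2$, $K\ge2/\delta$ and $c=e^{-52/\delta}$. With probability at least $1-e^{-K^2}$, every real invertible $S$ with $\mathrm{nnz}(S)\le(1/2-\delta)K^2$ and every symmetric $Y$ with $\|Y-W\|_F\le cK$ satisfy*
$$\sum_ir_i(SYS^{-1})>cK^2 .$$
*In particular, $\lambda^-_{\min}(SWS^{-1})<1-cK$ for all such $S$.*

For comparison, $S=I$ gives $\lambda^-_{\min}(W)\ge-K$, while $\|W\|_2=(2/\sqrt3+o(1))\sqrt K$ with high probability [16]. So for fixed $\delta$ and large $K$, the best bound is of order $-K$ with $(1/2-\delta)K^2$ nonzeros and is exact with $\lceil K^2/2\rceil$. The constant $c$ is very small and is not optimized.

The first lemma undoes a similarity transform stably, whatever its condition number.

**Lemma 4.** *For invertible $S$ and any $B$, the equation*
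$$S^\top S\,Y+Y\,S^\top S=S^\top(B+B^\top)S\tag{9}$$
*has a unique solution $Y=\Phi_S(B)$. It is symmetric and linear in $B$, and $\|\Phi_S(B)\|_F\le\|B\|_F$. Moreover, $\Phi_S(SYS^{-1})=Y$ for every symmetric $Y$.*

*Proof.* Take a singular value decomposition $S=P\,\mathrm{diag}(\sigma_i)R^\top$. Equation (9) becomes
$$(R^\top YR)_{ij}=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\Big(P^\top\frac{B+B^\top}2P\Big)_{ij}.$$
The multipliers are symmetric in $i,j$ and lie in $(0,1]$. The last claim follows by substituting $B=SYS^{-1}$ in (9). ∎

The second lemma is proved in the Appendix.

**Lemma 5.** *Let $\mathcal Z\subset\mathbb R^N$ be semialgebraic of dimension at most $d\le N$. Suppose its intersection with every affine subspace has at most $\beta$ connected components. For $w$ uniform in $[-1,1]^N$ and $0<\varepsilon\le1$,*
$$\Pr\big[\mathrm{dist}(w,\mathcal Z)<\varepsilon\sqrt N\big]\le\beta\,48^N\varepsilon^{N-d}.$$

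*Proof of Theorem 3.* Put $\varepsilon=e^{-26/\delta}$, so that $c=\varepsilon^2$ and $\varepsilon\le\min(\delta/4,1/16)$. Identify symmetric matrices with $\mathbb R^N$, $N=K(K+1)/2$, through their upper triangles. The Euclidean norm is then at most the Frobenius norm.

Suppose that some $S$ and $Y$ violate the first claim. Form $B'$ from $B=SYS^{-1}$ by deleting the off-diagonal entries of magnitude at most $\varepsilon$. Since $\sum_ir_i(B)\le\varepsilon^2K^2$,
$$\mathrm{nnz}(B')\le\varepsilon K^2+K,\qquad\|B-B'\|_F^2\le\varepsilon^3K^2 .$$
By Lemma 4,
$$\|W-\Phi_S(B')\|_F\le(\varepsilon^2+\varepsilon^{3/2})K<\varepsilon\sqrt N .$$

There are at most $4^{K^2}$ choices of supports for $S$ and $B'$. Fix one, and let $\mathcal Z$ be the set of all $\Phi_S(B')$ with $S$ invertible and both matrices supported within that choice. This set is the image of a rational map, so it is semialgebraic of dimension at most
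$$d=(1/2-\delta+\varepsilon)K^2+K .$$

The Milnor–Thom theorem [17] states that the common zero set in $\mathbb R^m$ of polynomials of degree at most $D$ has at most $D(2D-1)^{m-1}$ connected components. Any affine section of $\mathcal Z$ is a projection of such a set. The variables are $(S,S',B',Y)$, and the equations are $SS'=I$, equation (9) with $B'$ in place of $B$, and affine equations. Here $D=3$ and $m\le4K^2$, so we may take $\beta=5^{4K^2}$.

We have $N-d=(\delta-\varepsilon)K^2-K/2\ge\delta K^2/2$. By Lemma 5, the failure probability is at most
$$(4\cdot5^4\cdot48)^{K^2}\varepsilon^{\delta K^2/2}\le e^{12K^2}e^{-13K^2}=e^{-K^2}.$$

Finally, take $Y=W$. The left-ends of $SWS^{-1}$ sum to $\mathrm{tr}\,W-\sum_ir_i(SWS^{-1})$, which is less than $K-cK^2$. So one of them is below $1-cK$. ∎

### 5.2 Consequence for Metric Learning

Consider the problem of [1] with trace bound $2K$ and the convex objective
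$$Q(M)=\|M-M^*\|_F^2,\qquad M^*=I+\frac{W}{4\sqrt K}.$$
Call a symmetric $M$ *$m$-feasible* if $\mathrm{tr}\,M\le2K$ and $\lambda^-_{\min}(SMS^{-1})\ge0$ for some $S$ with $\mathrm{nnz}(S)\le m$. Every iterate of the method in [1], run with this trace bound, is $K$-feasible.

**Corollary 1.** *Fix $0<\delta<1/2$ and let $c=e^{-52/\delta}$. With probability tending to one as $K\to\infty$, the eigenvalues of $M^*$ lie in $[1/2,3/2]$, the optimum $M^*$ is $\lceil K^2/2\rceil$-feasible, and every $(1/2-\delta)K^2$-feasible $M$ has $Q(M)\ge c^2Q(I)$.*

*Proof.* The first claim follows from the bound on $\|W\|_2$, and the second from Theorem 1. For the third, let $S$ certify $M$ and put $Y=4\sqrt K(M-I)$. The radii of $SMS^{-1}$ sum to at most $\mathrm{tr}\,M$. So for large $K$,
$$\sum_ir_i(SYS^{-1})\le8K^{3/2}\le cK^2 .$$
Theorem 3 then gives $\|Y-W\|_F>cK\ge c\|W\|_F$. Squaring and dividing by $16K$ proves the claim. ∎

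The bound holds however many iterations are run and however the transform is updated between them.

## 6 Nearly Balanced and Sparse Graphs

Graphs in applications are often sparse or close to balanced. These restrictions do not remove the need for many nonzeros.

**Theorem 4.** *(a) For $0\le h<K$ there is an explicit $M$ whose graph becomes a positive path after deleting $h$ nodes, and for which every exact $S$ has $\mathrm{nnz}(S)\ge(h+1)(K-h)$.*

*(b) There is $\gamma>0$ such that, for all large $K$ divisible by 6, some $M$ whose graph has maximum degree at most 15 requires $\mathrm{nnz}(S)\ge\gamma K^2/2$ for every exact $S$.*

At $h=0$, part (a) gives $K$, which the transform of [1] attains. Both parts follow from one lemma.

**Lemma 6.** *Suppose the eigenspace $E$ of $\lambda_1$ has dimension $\mu$, and each nonzero vector in $E$ has at least $q$ nonzero entries. Then every exact $S$ has $\mathrm{nnz}(S)\ge\mu q$.*

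*Proof.* Let $P$ be the orthogonal projector onto $E$. By (1),
$$SPS^{-1}=\lim_{t\to\infty}e^{-t(SMS^{-1}-\lambda_1I)}$$
has max-norm at most one. Its transpose is a norm-one projection of $\ell_1^K$ onto $S^{-\top}E$. The range of such a projection has a basis of disjointly supported vectors [18, Thm. 2.a.4]. So $\mu$ disjoint groups of rows of $S$ each have a nonzero linear combination in $E$. Each group contains at least $q$ nonzero entries. ∎

*Proof of Theorem 4.* (a) Let $L$ be the Laplacian of a path on $K-h$ nodes. Let $C$ be the $(K-h)\times h$ matrix with $C_{ij}=i^j$, and set $M=[I\ \ C]^\top L\,[I\ \ C]$. Deleting the last $h$ rows and columns leaves $L$.

The matrix $M$ is semidefinite. Its kernel has dimension $h+1$ and consists of the vectors $(\alpha\mathbf 1-Ct,\ t)$. Take a nonzero one, and let $s=\mathrm{nnz}(t)$. By Descartes' rule of signs, the polynomial $\alpha-\sum_jt_jx^j$ has at most $s$ positive roots. So the vector has at least $(K-h-s)+s=K-h$ nonzero entries. Apply Lemma 6.

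(b) Gallager [19] gives, for some $\gamma>0$ and all large $K$ divisible by 6, a $0/1$ matrix $H$ of size $K/2\times K$ with the following properties. It has three ones per column and six per row, and every set of fewer than $\gamma K$ columns is independent over $\mathbb F_2$. Such columns are also independent over $\mathbb R$.

The graph of $M=H^\top H$ has degree at most $3\cdot5=15$. The kernel of $M$ has dimension at least $K/2$, and its nonzero vectors have at least $\gamma K$ nonzero entries. Apply Lemma 6. ∎

## 7 Conclusion

For connected balanced graphs, an exact Gershgorin bound costs $K$ nonzeros. For arbitrary signed graphs, the worst-case cost is exactly $\lceil K^2/2\rceil$, and uniform random matrices need $(1/2-o(1))K^2$ with high probability. So no sparse similarity transform extends GDPA to all matrices.

Our upper bound is an existence statement that uses the full eigen-decomposition. Our lower bounds count the nonzeros of $S$ itself, and do not cover dense transforms given in factored form. We leave open whether the threshold in Theorem 3 remains $K^2/2$ when the edge weights are random signs.

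## Appendix: Proof of Lemma 5

In each coordinate, choose at most $3/\varepsilon$ thresholds in $(-1,1)$ that cut $[-1,1]$ into intervals shorter than $\varepsilon$. A *flat* of codimension $j$ is obtained by fixing $j$ coordinates at threshold values. The projection of $\mathcal Z$ onto any $j>d$ coordinates has measure zero. So after a small generic perturbation of the thresholds, $\mathcal Z$ misses every flat of codimension greater than $d$. At most $2^N(3/\varepsilon)^d$ flats remain, counting $\mathbb R^N$ itself.

The thresholds divide $\mathbb R^N$ into closed boxes, the outer ones unbounded. For each box that meets $\mathcal Z$, choose a face $F$ of least dimension that meets $\mathcal Z$, where the box counts as one of its own faces. The relative boundary of $F$ misses $\mathcal Z$. Hence the relative interior of $F$ contains a whole connected component of $\mathcal Z\cap\mathrm{aff}(F)$.

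The flat $\mathrm{aff}(F)$ and this component determine $F$, and $F$ belongs to at most $2^N$ boxes. So the number of boxes meeting $\mathcal Z$ is at most
$$2^N\cdot2^N(3/\varepsilon)^d\beta\le\beta\,12^N\varepsilon^{-d}.$$

Now let $w\in[-1,1]^N$ and $z\in\mathcal Z$ satisfy $\|w-z\|_2<\varepsilon\sqrt N$. Clip each coordinate of $z$ to $[-1,1]$. This keeps $z$ in its box and does not increase the distance to $w$. So $w$ lies within $\frac32\varepsilon\sqrt N$ of the center of that box's intersection with the cube.

A ball of this radius has volume at most $(\frac32\sqrt{2\pi e}\,\varepsilon)^N$, and hence probability at most $(4\varepsilon)^N$. Summing over the boxes proves the lemma. ∎
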